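# The Return Distribution as an Error Bar for Expected Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyle, Castro and Bellemare showed that tabular and linear distributional learners predict exactly the same values as their expectation-based analogues when both see the same transitions. We ask whether the rest of the learned distribution reveals how wrong that shared prediction is, and we prove that it does. With step size $\alpha$, a tabular learner may treat its distribution as a sample of $1/\alpha$ independent returns and read off a confidence interval. The interval holds in finite time, contains no unknown quantity, and has an optimal leading constant. On a single trajectory it needs one additive correction and no mixing assumption. Under adaptive sampling, and for the overestimation of Q-learning, the sample size must be divided by the horizon. We show that both adjustments are necessary. With linear function approximation, we prove an exact identity between the long-run predicted variance and the long-run estimation error.

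## Introduction

Distributional reinforcement learning models the law of the return (Bellemare, Dabney, and Munos 2017). To see what this contributes, Lyle, Castro, and Bellemare (2019) ran a distribution learner $Z_t$ and an expectation learner $Q_t$ on common experience. For the standard tabular and linear updates, the mean of $Z_t$ equals $Q_t$ on every sample path. The distribution therefore cannot improve the estimate of the value. Can it tell us the error of that estimate?

There are three reasons to doubt it.

1. **Different uncertainties:** the spread of $Z_t$ describes randomness in the return, which persists with unlimited data. Osband, Aslanides, and Cassirer (2018) warn against reading it as uncertainty about the value, although rescaled versions serve as exploration heuristics (Mavrin et al. 2019).
2. **Bootstrapping:** one transition enters many targets, so $Z_t$ has no evident sample size.
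3. **Dependent data:** along a trajectory, the observed transitions also determine the order of the updates.

Existing theory addresses neighbouring questions. Near-minimax bounds are known for temporal difference (TD) learning (Li et al. 2024; Peng 2026) and for distributional TD (Peng, Zhang, and Zhang 2024; Kaya and Hashemi 2026). They involve worst-case ranges or quantities the learner does not know, such as true variances and hitting times. Xia et al. (2023) obtain data-dependent guarantees with a generative model and additional samples. Peng and Zhang (2026) give asymptotic inference for averaged distributional TD. Comparisons with Monte Carlo estimation are available for batch, phased and asymptotic settings (Grünewälder and Obermayer 2011; Cheikhi and Russo 2023; Pan and Schölkopf 2026).

In this paper we show that the variance of $Z_t$ certifies the error of $Q_t$ in finite time, from the same data, and we determine how the certificate must change with the sampling scheme. To our knowledge this is the first guarantee of its kind.

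## Background

We consider a finite Markov decision process (MDP) with rewards in $[0,1]$ and discount $\gamma\in(0,1)$, and write $H=1/(1-\gamma)$. Let $\mathcal S$ be the set of state-action pairs. For a policy $\pi$, the return from $s\in\mathcal S$ has law $\eta^\pi(s)$ on $[0,H]$ and mean $Q^\pi(s)$. The optimal values are $Q^*$ and $V^*$.

We give each pair $s$ a stack of i.i.d. *cards*, with different stacks independent. A card records a reward $r$ and a next pair $s'=(x',a')$, drawn from the MDP and $\pi$. The $k$-th update at $s$ uses its $k$-th card. We consider three ways of choosing the pair $s_t$ updated at time $t$.

- **Fixed sampling.** The sequence $(s_t)$ is independent of the cards. Sweeps and i.i.d. sampling are examples.
- **Markov sampling.** The pair $s_0$ is given, and each card also names the pair $s^+$ to be updated next, which may be correlated with $(r,s')$. Taking $s^+=s'$ gives SARSA on one trajectory. Drawing the action in $s^+$ from a fixed behaviour policy gives its off-policy version. We assume neither irreducibility nor stationarity.
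- **Adaptive sampling.** The pair $s_t$ is any randomized function of the past.

In the *control* setting, $a'$ is replaced by an action that is greedy for $Q_t$.

Fix a step size $\alpha\in(0,1/2]$ and put $n=\lfloor1/\alpha\rfloor$. On the transition $\tau_t=(s_t,r_t,s_t')$ the two learners update
$$
\begin{aligned}
Q_{t+1}(s_t)&=(1-\alpha)Q_t(s_t)+\alpha\big(r_t+\gamma Q_t(s_t')\big),\\
Z_{t+1}(s_t)&=(1-\alpha)Z_t(s_t)+\alpha Z_t',
\end{aligned}
$$
and leave other entries unchanged. Here $Z_t'$ is the law of $r_t+\gamma Y$ with $Y\sim Z_t(s_t')$. Each $Z_0(s)$ is a distribution on $[0,H]$ with mean $Q_0(s)$.

The *categorical* learner uses atoms $0=z_1<\dots<z_K=H$ and replaces $Z_t'$ by its Cramér projection $\Pi_CZ_t'$. This projection splits each point mass between the neighbouring atoms while preserving its mean. For either learner, $Z_t(s)$ has mean $Q_t(s)$ (Lyle, Castro, and Bellemare 2019, Propositions 4 and 5).

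**Definition 1.** The *learned variance* $v_t(s)$ is the variance of $Z_t(s)$. The *initial weight* $w_t(s)$ is obtained by running the update for $Q_t$ on the same transitions, with zero rewards and $w_0\equiv1$.

The learner can compute both. The second measures how much of the initialization remains, and it tends to zero if every pair is updated infinitely often.

## The Coupled Replays Method

Our starting point is the action-replay process of Watkins and Dayan (1992). Given the data $\mathcal D_t=(\tau_0,\dots,\tau_{t-1})$, a *replay* starts at $s$ and reads the transitions from last to first. Whenever $s_u$ is its current position, it is *offered* $\tau_u$. It accepts with probability $\alpha$, in which case it collects $r_u$ and moves to $s_u'$.

If it accepts $N$ transitions, with rewards $r^{(0)},\dots,r^{(N-1)}$, its return is
$$X=\sum_{j<N}\gamma^jr^{(j)}+\gamma^NY,$$
where $Y$ is drawn from $Z_0$ at its final position. Conditioning on its treatment of $\tau_{t-1}$ reproduces the update rules. By induction, for the unprojected learner,
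$$\mathrm{Law}(X\mid\mathcal D_t)=Z_t(s),\qquad \mathbb E[\gamma^N\mid\mathcal D_t]=w_t(s).\tag{1}$$

A replay accepts any given transition with probability at most $\alpha$. There is therefore room for $n$ replays that never share a transition. We couple them so that each satisfies (1) conditionally on the data, while unconditionally they follow independent trajectories of the MDP. Under Markov sampling, this can be arranged up to a geometrically distributed time. Set
$$\beta=0\ \text{ (fixed sampling)},\qquad \beta=\frac{\alpha}{1-\gamma+\alpha\gamma}\le\alpha H\ \text{ (Markov sampling)}.$$

**Proposition 1.** *Consider the unprojected learner evaluating $\pi$ under fixed or Markov sampling, and fix $s$ and $t$. On an extension of the probability space there are independent $G_1,\dots,G_n\sim\eta^\pi(s)$ such that*
$$\nu:=\mathbb E\Big[\frac1n\sum_{i=1}^n\delta_{G_i}\,\Big|\,\mathcal D_t\Big]\quad\text{satisfies}\quad\mathcal W_1\big(Z_t(s),\nu\big)\le H\big(w_t(s)+\beta\big)$$
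*almost surely, where $\mathcal W_1$ is the 1-Wasserstein distance.*

All proofs appear after the references. By Jensen's inequality, for every bounded measurable $f$,
$$\mathbb E\exp\Big(n\int f\,d\nu\Big)\le\big(\mathbb E\,e^{f(G_1)}\big)^n.\tag{2}$$
Every Chernoff bound for $n$ independent returns thus holds for $\nu$, with the same constants.

## Analysis of Error Bars

We begin with tabular policy evaluation. We then let the agent choose its data and actions, and finally turn to linear features.

### Tabular models

Our main result has the form of the empirical Bernstein inequality for independent samples (Audibert, Munos, and Szepesvári 2009).

**Proposition 2.** *Consider the unprojected or categorical learner evaluating $\pi$ under fixed or Markov sampling. Fix $s$, $t$ and $\delta\in(0,1)$, and let $\ell=\log(3/\delta)$. With probability at least $1-\delta$,*
$$|Q_t(s)-Q^\pi(s)|\le\sqrt{\frac{2\,v_t(s)\,\ell}{n}}+\frac{4H\ell}{n}+3H\big(w_t(s)+\beta\big).\tag{3}$$

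Every quantity on the right is known to the learner. The number of states does not appear, and neither does a mixing time or a visitation probability. Poor coverage shows up in $w_t(s)$. Under fixed sampling the proof allows any deterministic step sizes at most $1/n$. Since any fixed time can serve as time zero, this covers decreasing schedules.

The interval shows what the distribution adds. From $Q_t(s)$ alone we know only that $v_t(s)\le Q_t(s)(H-Q_t(s))$, with equality for two atoms. In a one-state MDP whose rewards are fair coin flips, this bound is about $H^2/4$, whereas the return variance is $H/(4+4\gamma)$. Learning the distribution shortens the leading term by a factor of about $\sqrt{(1+\gamma)H}$, although the estimate itself is unchanged.

The leading constant cannot be lowered, and the Markov correction cannot be dropped.

**Proposition 3.**

*(a) For every $c<\sqrt2$ there are $\gamma$, $\delta$ and a one-state MDP with the following property. For any constant $C$ and all large $n$, the unprojected learner with $\alpha=1/n$ and $t=n^2$ satisfies*
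$$\Pr\Big(|Q_t-Q^\pi|>c\sqrt{v_t\ell/n}+C/n+Cw_t\Big)>\delta.$$

*(b) For all $\alpha$, $\gamma$ and $\varepsilon>0$ there are an MDP and a pair $s$ with $Q^\pi(s)\le\varepsilon$ such that, for SARSA on one trajectory, almost surely $w_t(s)\to0$ and*
$$\liminf_{t\to\infty}Q_t(s)\ge\gamma\beta H-\varepsilon.$$
*Hence any constant that replaces $3H\beta$ in (3) for all MDPs is at least $\gamma\beta H/2-5H\ell/n$.*

When $\alpha\le1/H$ and $H$ is large compared with $\ell$, part (b) shows that a correction of order $\alpha H^2$ is required.

### Adaptive sampling and control

An agent that chooses what to update, or which action to bootstrap from, can select favourable noise at every step of a replay. A certificate survives, with a smaller sample size. For a time limit $T\ge1$, define
$$L=\lceil H\log n\rceil,\qquad\Lambda=\log(2nL|\mathcal S|T/\delta).$$

**Proposition 4.** *Consider the unprojected or categorical learner in the control setting, under adaptive sampling. With probability at least $1-\delta$, for all $s$ and all $t\le T$,*
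$$Q_t(s)-Q^*(s)\le8\sqrt{\frac{L\Lambda\,v_t(s)}{n}}+\frac{18HL\Lambda}{n}+3Hw_t(s).\tag{4}$$
*In policy evaluation the same bound holds for $|Q_t(s)-Q^\pi(s)|$.*

Thus Q-learning can overestimate substantially only where its distributional analogue is spread out or still depends on its initialization. The bound is one-sided in control because $Z_t(s)$ does not record the variance of later actions that were never greedy.

**Proposition 5.** *Fix $\gamma\ge1/2$ and $\delta$, and let $\alpha=1/n$. There are MDPs and times $T$, depending on $n$, for which the last two terms of (4) are $O(n^{-1}\log^2n)$ at time $T$, and yet, with probability tending to one, the unprojected learner has a pair $s$ with*
$$Q_T(s)-Q^*(s)\ge\max\Big\{\frac1{12}\sqrt{\frac{L\Lambda\,v_T(s)}{n}},\ n^{-3/4}\Big\}.$$
*This occurs in control under fixed sampling, and also with a single action under adaptive sampling.*

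The leading term of (4) is therefore attained up to an absolute constant, logarithms included. The mechanism is the familiar bias from maximizing noisy estimates (Thrun and Schwartz 1993; Li et al. 2024).

### Linear function approximation

Take equally spaced atoms and features $\phi_s\in\mathbb R^d$. Following Proposition 8 of Lyle, Castro, and Bellemare (2019), let $W_t\phi_s$ be the cumulative distribution function (CDF) of $Z_t(s)$, and update
$$W_{t+1}=W_t+\alpha\big(F_{\Pi_CZ_t'}-W_t\phi_{s_t}\big)\phi_{s_t}^\top,$$
where $F_P$ is the CDF vector of $P$. As in that result, every $Z_0(s)$ has total mass one, and the means $Q_t$ follow semi-gradient SARSA.

The predictions are now signed measures, and their variances can be negative. For example, $2\delta_0-\delta_1$ has variance $-2$. An interval such as (3) is then meaningless, but the relation between variance and error persists on average.

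Let the transitions be i.i.d., with $s_t$ drawn from a stationary distribution $\mu$ of $\pi$. Assume that $\mathbb E_\mu[\phi_s\phi_s^\top]$ is nonsingular, and let $Q^\circ$ be the TD fixed point (Tsitsiklis and Van Roy 1997). We measure error in the norm studied by Ollivier (2018) and Liu and Olshevsky (2021):
$$\|f\|_D^2=\mathbb E\big[f(s)(f(s)-\gamma f(s'))\big]=(1-\gamma)\mathbb E f(s)^2+\tfrac\gamma2\mathbb E\big(f(s)-f(s')\big)^2.$$
Let $\rho_t=\mathrm{Var}(\Pi_CZ_t')-\mathrm{Var}(Z_t')$ be the variance added by the projection, which is observable. If $Z_t'$ is a proper distribution, $\rho_t$ lies between zero and a quarter of the squared atom spacing.

**Proposition 6.** *If $\|\phi_s\|=1$ for all $s$, then almost surely both limits below exist and*
$$\lim_{T\to\infty}\frac1T\sum_{t<T}\|Q_t-Q^\circ\|_D^2=\frac{\alpha}{2(1-\alpha)}\lim_{T\to\infty}\frac1T\sum_{t<T}\big[(1-\gamma^2)v_t(s_t)-\rho_t\big].$$
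*If $\|\phi_s\|\le1$, the same holds with $\le$ in place of equality.*

In particular, the long-run mean squared error under $\mu$ is at most $\alpha/(1-\alpha)$ times the average of $v_t(s_t)-\rho_t/(1-\gamma^2)$. The dimension does not appear, and neither the true values nor the true distributions need be representable. The error is measured from $Q^\circ$, so it excludes approximation error.

## Discussion and Future Work

Two learners can agree on every estimate while differing in what they know about its accuracy. We have found that:

1. In tabular evaluation, the learned variance gives a finite-time error bar with sample size $1/\alpha$, with an additive correction on a trajectory.
2. Adaptive sampling and maximization each divide that sample size by the horizon, up to logarithms.
3. With unit-norm linear features, the average learned variance, net of projection, determines the long-run estimation error exactly.

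Our intervals use only two moments of $Z_t$, which could also be learned directly (Tamar, Di Castro, and Mannor 2016). Proposition 1 concerns the whole distribution, and may give shorter intervals for skewed returns. We have not treated replay buffers that reuse transitions, or non-linear approximation. In the latter case the two learners no longer share a mean, and we do not know what should replace $1/\alpha$.

## Proofs of main results

The projection preserves means and does not decrease second moments. By induction, the categorical learner has the same $Q_t$ as the unprojected learner started from the same $Z_0$, and its $v_t$ is at least as large. It therefore suffices to prove Propositions 2 and 4 without projection.

### Proof of Proposition 1

Call position $k$ in the stack of $y$ the *slot* $(y,k)$. Independently of everything else, give each slot an independent label, equal to each of $1,\dots,n$ with probability $\alpha$ and to $0$ otherwise.

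**Fixed sampling.** Let replay $i$ accept an offered card exactly when its label is $i$. Given $\mathcal D_t$, each replay has the required law. Write $X_i$ for its return and $N_i$ for its number of acceptances. When the data run out, continue its path with fresh independent cards, and let $G_i$ be the return of the infinite path.

Condition on the labels and on the sequence $(s_u)$. Different replays draw on disjoint sets of slots. The next slot that a replay accepts is determined by the cards it has already accepted, so the card there is a fresh draw from the MDP. Hence the $G_i$ are independent with law $\eta^\pi(s)$. Since $|X_i-G_i|\le H\gamma^{N_i}$, conditioning on $\mathcal D_t$, averaging over $i$ and using (1) proves the claim.

**Markov sampling.** The first card offered after a replay arrives at $y$ may be biased, because it is a last exit from $y$. We treat it separately. Take independent Bernoulli($\alpha$) coins $B_{ij}$, for $1\le i\le n$ and $j\ge0$. After $j$ acceptances, replay $i$ accepts its first offer if $B_{ij}=1$. Otherwise it accepts the first subsequent offer whose label is $i$.

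Given $\mathcal D_t$, each decision uses a new Bernoulli($\alpha$) variable, so (1) holds. The index $J_i=\min\{j:B_{ij}=1\}$ is independent of $\mathcal D_t$, and $\mathbb E\gamma^{J_i}=\beta$.

*Claim.* Given the labels and coins, the stacks can be rearranged, without changing their joint law, so that the following holds for all $y$ and $i$. The cards of $y$ that replay $i$ accepted by label occupy, in order of acceptance, the first slots of $y$ labelled $i$.

Assume the claim. Let $G_i$ be the return of the path from $s$ that, on its $k$-th visit to $y$, follows $(r,s')$ on the rearranged card in the $k$-th slot of $y$ labelled $i$. These paths are independent trajectories of the MDP. Path $i$ agrees with replay $i$ for $\min(N_i,J_i)$ steps, so
$$|X_i-G_i|\le H(\gamma^{N_i}+\gamma^{J_i}),$$
and we conclude as before.

To prove the claim we read the trajectory backwards. Peng (2026) also analyses TD in reverse time, using Poisson equations. We use two classical combinatorial facts (van Aardenne-Ehrenfest and de Bruijn 1951; Holroyd et al. 2008), whose proofs we include.

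Say that a card *points to* its pair $s^+$. Let $k_y$ be the number of cards of $y$ used before time $t$. If $k_y\ge1$, call slot $(y,k_y)$ *final* and the earlier slots of $y$ *inner*.

*Fact A. Permuting the inner cards within each stack leaves every $k_y$, and $s_t$, unchanged.*

Run the new trajectory until it stands at a pair $y$ whose first $k_y$ cards are exhausted. Counting arrivals and departures shows that this pair is $s_t$. Among the original $t$ cards, those still unused therefore enter and leave each pair equally often, and none leaves $s_t$.

If some card of $y$ is unused, so is its final card. The pair to which that card points then has an unused card too. Following final cards from $y$ thus never reaches $s_t$. This is impossible, because their original times of use strictly increase until $s_t$ is reached. So all $t$ cards are used.

*Fact B. For $u\ge1$, call the last card used at each pair before time $u$, if any, its top card. Then $s_u$ and the top cards determine which card was used at time $u-1$.*

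That card is a top card. If $s_u$ has no top card, time $u$ is the first visit to $s_u$, and only one top card points to it. Otherwise, follow top cards starting from $s_u$. Their times increase until they reach $u-1$. None before that points to $s_u$, since we began with the last exit from $s_u$. The required card is therefore the first on this path that points to $s_u$.

Now fix the labels and coins. Start with the numbers $k_y$ and the pair $s_t$ known, and only the final cards face up. For $u=t,\dots,1$:

1. Use Fact B to identify the card used at time $u-1$, say in slot $(y,k)$.
2. Offer it to the replays standing at $y$, and set it aside.
3. If $k\ge2$, turn over the card in slot $(y,k-1)$.

Call the card in step 3 *reserved* if its label is some $i\ge1$ and replay $i$ has just declined the offer in step 2. The reserved cards are exactly those accepted by label. Whether a card is reserved is known before it is turned over.

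Let *pile* $(y,i)$ consist of the inner slots of $y$ labelled $i$, for $0\le i\le n$. We build new stacks as the cards are turned. A reserved card goes into the first free slot of its pile, and any other turned card goes into the last free slot of its pile. Cards outside the inner slots stay where they are. This gives the order required by the claim.

The rearrangement $\Phi$ is injective. Indeed, by Fact A the new stacks determine the $k_y$, the pair $s_t$ and the final cards. We can then repeat the backward reading, fetching each card from the front of its pile if it is reserved and from the back otherwise. This recovers the original stacks.

Finally, partition the space of stacks into finitely many measurable sets $A_\sigma$, on each of which $\Phi$ acts as a fixed permutation $\sigma$ of slots within stacks. Each $\sigma$ preserves the product law $P$, and the sets $\sigma A_\sigma$ are disjoint by injectivity. For any event $E$,
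$$P(\Phi^{-1}E)=\sum_\sigma P(\sigma A_\sigma\cap E)\le P(E).$$
Applying this to the complement of $E$ gives equality, which proves the claim. ∎

### Proof of Proposition 2

Write $q=Q^\pi(s)$, $\sigma^2=\mathrm{Var}(G_1)$, $x=\ell/n$, $v=v_t(s)$, $b=H(w_t(s)+\beta)$ and $d=|Q_t(s)-q|$. Since $d\le H$, we may assume $x<1/4$.

Bernstein's bound (Boucheron, Lugosi, and Massart 2013, Theorem 2.10) states that
$$\log\mathbb E e^{\pm\lambda(G_1-q)}\le\frac{\lambda^2\sigma^2}{2(1-\lambda H/3)}\qquad(0<\lambda<3/H).$$
The variable $Y=(G_1-q)^2$ is nonnegative with $\mathbb EY^2\le H^2\sigma^2$. Hence $\log\mathbb Ee^{-\lambda(Y-\sigma^2)}\le\lambda^2H^2\sigma^2/2$ for $\lambda>0$. By (2) and Chernoff's method, with probability at least $1-3e^{-\ell}$,
$$\Big|\int z\,d\nu-q\Big|\le\sigma\sqrt{2x}+\frac{Hx}3,\qquad\int(z-q)^2d\nu\ge\sigma^2-H\sigma\sqrt{2x}.$$

The first inequality and Proposition 1 give
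$$d\le\sigma\sqrt{2x}+Hx/3+b.\tag{5}$$
On $[0,H]$, a coupling with mean distance at most $b$ has mean squared distance at most $Hb$. The second inequality and Minkowski's inequality therefore give
$$\sigma\le\Big(\int(z-q)^2d\nu\Big)^{1/2}+H\sqrt{2x}\le\sqrt v+d+\sqrt{Hb}+H\sqrt{2x}.$$
Substituting into (5),
$$d\le\sqrt{2xv}+\tfrac73Hx+b+d\sqrt{2x}+\sqrt{2xHb}.$$
Using (5) again, with $\sigma\le H/2$ and $\sqrt{2x}<0.71$, we get $d\sqrt{2x}\le1.24Hx+0.71b$. Also $\sqrt{2xHb}\le0.4Hx+1.25b$. Adding these yields $d\le\sqrt{2xv}+4Hx+3b$. ∎

### Proof of Proposition 3

(a) Take one state, one action and Bernoulli($1/2$) rewards, with $1+\gamma>c^2$. Then $w_t\le e^{-n/H}$ and
$$Q_t-Q^\pi=\sum_{k<t}\alpha(1-\alpha/H)^k\big(r_{t-1-k}-\tfrac12\big)+O(w_t).$$
By Lindeberg's theorem, $\sqrt n(Q_t-Q^\pi)$ converges in law to $\mathcal N(0,H/8)$.

The sampling is fixed, so Proposition 1 applies with $\beta=0$. The first two moments of $\nu$ converge in $L^2$ to those of $\eta^\pi$, and so $v_t\to H/(4+4\gamma)$ in probability. The probability in the statement therefore tends to
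$$\Pr\Big(|\mathcal N(0,1)|>c\sqrt{2\ell/(1+\gamma)}\Big).$$
As $\ell\to\infty$ this is $\exp(-c^2\ell/(1+\gamma)+o(\ell))$, which exceeds $\delta=3e^{-\ell}$ for small $\delta$.

(b) Take one action and states $y_1,\dots,y_m$. From $y_j$, with probability $1-p$, the chain receives $0$ and moves to $y_{\min(j+1,m)}$. With probability $p$ it enters a deterministic corridor of $h$ transitions, each paying $1$, that ends at $y_{\max(j-1,1)}$. Each $y_j$ has its own corridor. The chain is irreducible, so almost surely every transition occurs infinitely often and $w_t\to0$.

If the targets used at a state have lower limit at least $a$, so do its estimates. All estimates are nonnegative. Working backwards along a corridor, the targets used on entering it have lower limit at least $C=H(1-\gamma^h)$.

Set $u_m=0$ and $u_{j-1}=\gamma((1-\alpha)u_j+\alpha C)$, so that every $u_j\le C$. We show by downward induction that the targets at $y_j$ have lower limit at least $u_j$. This is clear for $j=m$. Whenever the chain is at $y_{j-1}$ after having visited $y_j$, its last exit from $y_j$ was into the corridor. At such times
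$$Q_t(y_j)\ge(1-\alpha)u_j+\alpha C-o(1).$$
Both kinds of target at $y_{j-1}$ are therefore at least $u_{j-1}-o(1)$, as required.

As $m,h\to\infty$ we have $u_1\to\gamma\beta H$, and $u_1$ does not depend on $p$. As $p\to0$ we have $Q^\pi(y_1)\to0$. This proves the first assertion with $s=y_1$.

For the second, $v_t\le HQ_t$ gives $\sqrt{2v_t\ell/n}\le Q_t/2+H\ell/n$. If (3) holds with $b$ in place of $3H\beta$, then for every $t$, with probability at least $1-\delta$,
$$Q_t(s)/2\le\varepsilon+5H\ell/n+3Hw_t(s)+b.$$
Let $t\to\infty$ and then $\varepsilon\to0$. ∎

### Proof of Proposition 4

Put $\varepsilon=2L\Lambda/n$. We may assume $\varepsilon<1$, since otherwise (4) is trivial. To the $i$-th card of $y$ attach the noise
$$\xi(y,i)=r+\gamma V^*(x')-Q^*(y).$$
These variables are independent, centred, and at most $H$ in absolute value. As in Jin et al. (2018), we first control a weighted sum for each pair and each visit count. Let $p_{k,i}=\alpha(1-\alpha)^{k-i}$.

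For $0\le a\le1/2$, the function $z\mapsto\exp(a(1-e^{-z}))$ is concave on $[-1/2,1/2]$, since its second derivative has the sign of $a(ae^{-z}-1)$. For $|\theta|\le1/(2H)$, Jensen's inequality and independence give
$$\mathbb E\exp\Big(\frac1{2\alpha}\sum_{i\le k}p_{k,i}\big(1-e^{-\theta\xi(y,i)}\big)\Big)\le1.$$
Let $\mathcal G=\{2^{-1}/H,\dots,2^{-n}/H\}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\sum_{i\le k}p_{k,i}\big(1-e^{-\theta\xi(y,i)}\big)\le2\Lambda/n\tag{6}$$
for all $y$, all $k\le T$, and all $\theta=\pm\lambda\gamma^j$ with $\lambda\in\mathcal G$ and $0\le j<L$.

Fix data satisfying (6), and fix $s$ and $t\le T$. From now on, expectations refer to a single replay from $s$. Let $s^{(j)}$ be its position after $j$ acceptances. Let $\xi_j$ be the noise of the next card it accepts, with $\xi_j=0$ for $j\ge N$.

A replay at $y$ with $k$ cards of $y$ still unread accepts card $i$ next with probability $p_{k,i}$, and stops with the remaining probability. By (6), the conditional expectation of $e^{-\lambda\gamma^j\xi_j}$ given its earlier moves is at least $1-2\Lambda/n$. Hence, for $\lambda\in\mathcal G$,
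$$\mathbb E\exp\Big(-\lambda\sum_{j<L}\gamma^j\xi_j\Big)\ge(1-2\Lambda/n)^L\ge1-\varepsilon.$$

Let $M=\min(N,L)$ and
$$\tilde X=\sum_{j<M}\gamma^jr^{(j)}+\gamma^MQ^*(s^{(M)})\in[0,H].$$
Since $Q^*(x',a')\le V^*(x')$, telescoping gives $\tilde X-Q^*(s)\le\sum_{j<L}\gamma^j\xi_j$. Write $d=\mathbb E\tilde X-Q^*(s)$ and $\tilde v=\mathrm{Var}(\tilde X)$. The inequality $e^{-z}\le1-z+z^2$ on $[-1/2,1/2]$ now gives
$$d\le\varepsilon/\lambda+\lambda(\tilde v+d^2).$$
If $d>0$ then $\lambda d^2\le d/2$. So in all cases $d\le2\varepsilon/\lambda+2\lambda\tilde v$.

Let $\lambda^*=\sqrt{\varepsilon/\tilde v}$, which is at least $2\sqrt\varepsilon/H\ge2^{-n}/H$. If $\lambda^*\ge1/(2H)$, take $\lambda=1/(2H)$. Otherwise take $\lambda\in\mathcal G\cap[\lambda^*/2,\lambda^*]$. In either case
$$d\le5\sqrt{\varepsilon\tilde v}+4H\varepsilon.$$

By (1) and $\gamma^L\le1/n$, we have $\mathbb E|X-\tilde X|\le b:=H(w_t(s)+1/n)$. Thus $\sqrt{\tilde v}\le\sqrt{v_t(s)}+\sqrt{Hb}$. Using $5\sqrt{\varepsilon Hb}\le2b+\frac{25}8H\varepsilon$,
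$$Q_t(s)-Q^*(s)\le d+b\le5\sqrt{\varepsilon v_t(s)}+\tfrac{57}8H\varepsilon+3b.$$
This implies (4), because $L\Lambda\ge1$.

In policy evaluation, take $\xi=r+\gamma Q^\pi(s')-Q^\pi(y)$ and use $Q^\pi$ in place of $Q^*$. The telescoping is then an equality, so the argument applies to both signs. ∎

### Proof of Proposition 5

Let $m=\lfloor\log n/(4\log(1/\gamma))\rfloor$, so that $\gamma^m\ge n^{-1/4}$. Take states $x_0,\dots,x_m$, with $x_m$ absorbing and paying $0$. For $j<m$, every action at $x_j$ leads to $x_{j+1}$ and pays $\gamma^{m-j}$ times a fair coin. The value at $x_0$ is $m\gamma^m/2$. Set $Z_0\equiv\delta_0$ and $T=(m+1)n^3$.

A *block* is $n^2$ consecutive updates of one pair. Let $\hat p$ be the average of its coins under weights proportional to $(1-\alpha)^i$, where $i$ counts back from the end of the block. Then $\hat p$ has mean $1/2$ and variance $\kappa^2=(1+o(1))/(8n)$.

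Call the block *lucky* if $\hat p\ge\frac12+\kappa\sqrt{(\log n)/2}$. The corresponding normal tail probability is $n^{-1/4-o(1)}$, and the Berry–Esseen error is $O(n^{-1/2})$. So for large $n$ a block is lucky with probability at least $n^{-1/3}$.

Process the states in the order $x_m,\dots,x_0$, in one of two ways.

- *Control.* There are $n$ actions. Run one block for each in order, breaking ties towards the first action.
- *Adaptive sampling.* There is one action. Run one block at $x_m$. At every other state, repeat blocks until one is lucky, up to $n$ times. Spend the remaining updates on $x_m$.

With probability at least $1-m\exp(-n^{2/3})$, every $x_j$ with $j<m$ has a lucky block. In control, the greedy action has the largest $\hat p$, so its block is lucky too.

A block leaves weight at most $e^{-n}$ on the preceding estimate. At the greedy pair $s$ of $x_0$, the distribution $Z_T(s)$ is therefore within $me^{-n}$ in total variation of the law of $\gamma^m\sum_{j<m}B_j$. Here the $B_j$ are independent Bernoulli variables whose parameters are the $\hat p$ of lucky blocks. Hence
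$$Q_T(s)-Q^*(s)\ge(1-o(1))\frac{m\gamma^m}4\sqrt{\frac{\log n}n},\qquad v_T(s)\le(1+o(1))\frac{m\gamma^{2m}}4.$$
For large $n$ the error exceeds $n^{-3/4}$, and it is at least $(\frac12-o(1))\sqrt{m\,v_T(s)\log n/n}$.

Now $L/m\to4H\log(1/\gamma)\le8\log2$ and $\Lambda\le(5+o(1))\log n$. So $L\Lambda\le30\,m\log n$ for large $n$, which gives the constant $1/12$. Finally, $w_T\le me^{-n}+e^{-n/H}$ at every pair, so the last two terms of (4) are $O(n^{-1}\log^2n)$. ∎

### Proof of Proposition 6

Let $u^\top$ be the last row of $W_0$, so that $u^\top\phi_s=1$ for all $s$. Every target has mass one, so this row never changes.

We first pass to a stationary process. Let $\Delta$ be the difference of two weight matrices with last row $u^\top$, and update both on a transition $(s,r,s')$. Put $a=\Delta\phi_s$, and let $b$ be the difference of the two target CDFs.

The map $z\mapsto r+\gamma z$ scales Cramér distances by $\sqrt\gamma$, and $\Pi_C$ does not increase them (Rowland et al. 2018). By linearity, both facts extend to signed measures of mass zero. The atoms are equally spaced, so $\|b\|^2\le\gamma\|\Delta\phi_{s'}\|^2$. Since $\alpha\|\phi_s\|^2\le1$,
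$$\|\Delta+\alpha(b-a)\phi_s^\top\|_F^2\le\|\Delta\|_F^2+\alpha\big(\|b\|^2-\|a\|^2\big).$$
Both $s$ and $s'$ have law $\mu$. The update therefore contracts in mean square by the factor $1-\alpha(1-\gamma)\lambda_{\min}(\mathbb E_\mu[\phi_s\phi_s^\top])<1$.

Extend the transitions to a two-sided i.i.d. sequence. The update is affine with bounded coefficients, so starting it ever further in the past gives an $L^2$ limit $\tilde W_t$. This is a fixed function of the transitions before time $t$. Hence $(\tilde W_t,\tau_t)$ is stationary and ergodic, and $\tilde W_t$ is independent of $\tau_t$. The contraction also gives $\sum_t\|W_t-\tilde W_t\|_F^2<\infty$ almost surely.

The quantities averaged in the proposition are polynomials of degree at most two in $W_t$, with bounded coefficients. By the ergodic theorem and the Cauchy–Schwarz inequality, their averages converge almost surely to their stationary expectations.

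It remains to compare these expectations. We use three balance equations, in the manner of the fluctuation-dissipation relations of Yaida (2019). The first and second moments of $Z(s)$ have the form $Q(s)=\theta^\top\phi_s$ and $\psi^\top\phi_s$. With $D=r+\gamma Q(s')-Q(s)$, one update gives
$$
\begin{aligned}
\theta^+&=\theta+\alpha D\phi_s,\\
\psi^+&=\psi+\alpha\big[(Q(s)+D)^2+\gamma^2v(s')+\rho-Q(s)^2-v(s)\big]\phi_s.
\end{aligned}
$$
Let $J=\mathbb E[D^2\|\phi_s\|^2]$, let $e=Q-Q^\circ$, and let $\theta^\circ$ be the weight vector of $Q^\circ$. The fixed point satisfies $\mathbb E[(r+\gamma Q^\circ(s')-Q^\circ(s))\phi_s]=0$, so $\mathbb E[D\,e(s)]=-\mathbb E\|e\|_D^2$.

Stationarity of $\mathbb E\|\theta-\theta^\circ\|^2$, of $\mathbb E\|\theta\|^2$ and of $\mathbb E[u^\top\psi]$ gives, respectively,
$$
\begin{aligned}
2\,\mathbb E\|e\|_D^2&=\alpha J,\\
2\,\mathbb E[D\,Q(s)]&=-\alpha J,\\
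\mathbb E\big[(1-\gamma^2)v(s)-\rho\big]&=\mathbb ED^2+2\,\mathbb E[D\,Q(s)].
\end{aligned}
$$
Combining them,
$$\mathbb E\big[(1-\gamma^2)v(s)-\rho\big]=\mathbb ED^2-\alpha J\ge(1-\alpha)J=\frac{2(1-\alpha)}\alpha\,\mathbb E\|e\|_D^2,$$
with equality when every $\|\phi_s\|=1$. ∎
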